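\documentclass{amsart}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{natbib}
\RequirePackage[colorlinks,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\bN{{\mathbb N}}
\def\bZ{{\mathbb Z}}
\def\bR{{\mathbb R}}
\def\bL{{\mathbb L}}
\def\bT{{\mathbb T}}
\def\bE{{\mathbb E}}
\def\bP{{\mathbb P}}
\def\bF{{\mathbb F}}
\def\bK{{\mathbb K}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cM{\mathcal{M}}
\def\cR{\mathcal{R}}
\def\Hs{\dot{\mathcal{H}}^s}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}

\begin{document}

\title[Non-negative kernels on metric spaces]
{Non-negative kernel density estimators on compact metric spaces and the martingale dimension}
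\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study linear density estimators on a compact Ahlfors $d$-regular metric space, associated with an operator whose heat kernel is non-negative, conservative, H\"older continuous and of Gaussian decay. For H\"older densities of order $s$, the signed kernels of Cleanthous, Georgiadis and White have mean squared error $O(n^{-2s/(2s+d)})$. We prove that for $s>2$ every non-negative kernel of unit mass has maximal risk at least of order $n^{-4s/(4s+2d+m(s-2))}$, where $m$ is the martingale dimension. For every real $d\ge1$ and every integer $1\le m\le d$, this rate is attained on the product of a Laakso space and a torus. Thus Rosenblatt's barrier $n^{-4/(4+d)}$ fails on some of these spaces, and the best exponent in dimension $d$ is exactly $4s/(5s+2d-2)$. The lower bound and its sharpness extend to kernels with a small prescribed negative mass.
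\end{abstract}


\maketitle

\section{Introduction}\label{Introduction}

Observations in geophysics, astronomy and other sciences often lie on a sphere, a ball or a more complicated metric space $\cM$. A natural way to estimate their density is to replace each observation $X_i$ by a probability density $K(\cdot,X_i)$ and to take the average,
\begin{equation}\label{kde}
\hat f_K(x):=\frac1n\sum_{i=1}^nK(x,X_i),\quad x\in\cM.
\end{equation}
The estimate is then itself a density, and one can sample from it by perturbing a randomly chosen observation. This convenience has a price. \cite{Ros} observed that non-negative convolution kernels on the line do not improve on the mean squared error $n^{-4/5}$, however smooth the density is. On $\bR^d$ the barrier is $n^{-4/(4+d)}$. It is the statistical form of the saturation of positive operators; see \cite{Kor}. Beta and Dirichlet kernels also fail to be optimal beyond smoothness two, by \cite{BK} and \cite{BGKO}.

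Kernel estimators on metric spaces associated with operators were developed in \cite{CGKPP,CGP}. \cite{CGW} proved that they have pointwise mean squared error $O(n^{-2s/(2s+d)})$ on H\"older spaces of every order $s>0$, and \cite{GP} obtained the same rate for truncated versions on the circle and the sphere. These kernels are signed, and the estimate in the earthquake study of \cite{CGW} is rectified before use. Here we determine how much of this rate can be kept when the kernel is required to be a density.

\vspace{0.2cm}

We work in the framework of \cite{CKP}, in the following form.

\vspace{0.2cm}

I. $(\cM,\rho)$ is a compact metric space with a Borel probability measure $\mu$. We write $|E|:=\mu(E)$ and require:

\smallskip

\noindent
(i) {\em Ahlfors regularity:} For some $c_1\ge1$ and $d>0$,
$$c_1^{-1}r^d\le|B(x,r)|\le c_1r^d,\quad x\in\cM,\ 0<r\le1.$$

II. $L$ is a non-negative self-adjoint operator on the real space $\bL^2(\cM,\mu)$, and $P_t=e^{-tL}$ has a symmetric kernel $p_t$. For some $c_2,c_3>0$ and $0<\alpha\le1$, and for all $t>0$, it satisfies:

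\smallskip

\noindent
(ii) {\em Gaussian localization:}
$$|p_t(x,y)|\le c_2(t\wedge1)^{-d/2}\exp\{-c_3\rho(x,y)^2/t\}.$$

\noindent
(iii) {\em H\"older continuity:} Whenever $\rho(y,y')\le\sqrt t$,
$$|p_t(x,y)-p_t(x,y')|\le c_2\Big(\frac{\rho(y,y')}{\sqrt t}\Big)^\alpha(t\wedge1)^{-d/2}\exp\{-c_3\rho(x,y)^2/t\}.$$

\noindent
(iv) {\em Markov property:} $\int_\cM p_t(x,y)\,d\mu(y)=1$.

\smallskip

\noindent
(v) {\em Positivity:} $p_t(x,y)\ge0$.

\vspace{0.2cm}

Conditions (i)--(iv) are those of \cite[Section 4]{CGW} for a compact Ahlfors regular space. Condition (v) is additional, and says that $-L$ generates a Markov process. It holds on the sphere, on the ball and on compact Riemannian manifolds. The process has a \textit{martingale dimension} $m$, an integer between $1$ and $d$ which counts its independent directions of motion; see Definition \ref{D:m}. In the three examples just named, $m=d$.

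\vspace{0.2cm}

Under (i)--(v) and for H\"older densities of order $s>2$, we obtain three results.

$(\alpha)$ A \textit{lower bound}; Section \ref{S:lower}. Every estimator (\ref{kde}) with a non-negative kernel of unit mass has maximal mean squared error, pointwise or integrated, at least of order
\begin{equation}\label{introrate}
n^{-\frac{4s}{4s+2d+m(s-2)}}.
\end{equation}
So a power of $n$ is lost on every space. For $m=d$ this is Rosenblatt's rate.

$(\beta)$ Matching \textit{examples}; Section \ref{S:upper}. For every real $d\ge1$ and every integer $1\le m\le d$, the rate (\ref{introrate}) is attained on a space with these two dimensions. When $m<d$ this breaks Rosenblatt's barrier. The best exponent among all spaces of dimension $d$ is $4s/(5s+2d-2)$, which tends to $4/5$ as $s\to\infty$, whatever the value of $d$. By contrast, non-negative kernels obtained by dilating a fixed spectral symbol obey Rosenblatt's barrier on every space.

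$(\gamma)$ The effect of \textit{negative mass}. Both the lower bound and the examples are proved for kernels whose negative part has mass at most a small number $\gamma$. The resulting rate interpolates between (\ref{introrate}) and $n^{-2s/(2s+d)}$.

\vspace{0.2cm}

The lower bounds concern linear estimators, that is, kernels which do not depend on the data. Nonlinear corrections can restore positivity without increasing the integrated squared error; see \cite{GHU}.

The usual proof of saturation tests the kernel on quadratic polynomials. Our spaces have no smooth charts, and the square of a smooth function need not be smooth. We use the unit mass of the kernel to avoid squares. We then show that a kernel with small bias is concentrated on thin slabs, whose volume we bound through an inequality of \cite{Serre} for positive tensors. Pushing energy measures forward to $\bR^m$ and integrating by parts is an idea that we take from \cite{Hino13}; see also \cite{CM}. Our volume bound is a localized, quantitative relative of the energy image density property proved by \cite{EM}. The spaces in $(\beta)$ are due to \cite{Laakso} and their diffusions to \cite{BE}. For $(\gamma)$, the closest work that we know is \cite{Wu}, on the loss of positivity of band-limited reproducing operators on spheres. A flat-top correction of a positive operator, as in \S\ref{S:est}, is also used there.

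\vspace{0.2cm}

\noindent
{\em Notation}: The letters $c,C$ stand for positive constants that may change from line to line. They may depend on $(\cM,\rho,\mu,L)$ and on the parameters $s,R$ of the H\"older class, but not on $n$, $\gamma$ or the scales $h,r,t$. From now on $s>2$ is fixed and $\ell\ge2$ is the largest integer strictly below $s$. We write $K_\pm:=\max(\pm K,0)$, and use one letter for a kernel and its operator, $Kf(x)=\int K(x,y)f(y)\,d\mu(y)$. The norm of an operator $T$ on $\bL^\infty$ is $\|T\|$.

\section{Metric spaces associated with operators: Background}\label{S:back}

\subsection{Functional calculus and H\"older spaces}

We call a symbol $k\in\cC^\tau(\bR_+)$, with $\tau>d$, \textit{admissible} if its odd derivatives of order at most $\tau$ vanish at $0$ and, for some $\varrho>\tau+d$,
$$|k^{(\nu)}(\lambda)|\le C_k(1+\lambda)^{-\varrho},\quad\lambda\ge0,\ 0\le\nu\le\tau.$$
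The next result comes from \cite{CKP,KP}; see \cite[Theorem 2.1 and Section 4]{CGW}.

\begin{theorem}\label{T:FC}
If $k$ is admissible and $h>0$, then $k(h\sqrt L)$ has a symmetric kernel whose integral in either variable is $k(0)$, and
$$|k(h\sqrt L)(x,y)|\le CC_k(h\wedge1)^{-d}\big(1+\rho(x,y)/h\big)^{-\tau}.$$
Here $C$ depends only on $\tau$, $\varrho$ and the space.
\end{theorem}

Summation over dyadic annuli gives, for $\Lambda\ge0$,
\begin{equation}\label{tail}
\int_{\rho(x,y)\ge\Lambda h}|k(h\sqrt L)(x,y)|\,d\mu(y)\le CC_k(1+\Lambda)^{d-\tau}.
\end{equation}
In particular $\|k(h\sqrt L)\|\le CC_k$.

Following \cite{CGW}, the H\"older space $\Hs$ consists of the continuous $f\in{\rm Dom}(L^{\ell/2})$ for which
$$\|f\|_{\Hs}:=\sup_{x\ne y}\frac{|L^{\ell/2}f(x)-L^{\ell/2}f(y)|}{\rho(x,y)^{s-\ell}}<\infty.$$
We put $\|f\|_{(s)}:=\|f\|_\infty+\|f\|_{\Hs}$. Fix a smooth $\psi:\bR_+\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$, and set $\Psi_h:=\psi(h\sqrt L)$. The bias estimate in \cite[Proposition 3.5 and proof of Theorem 4.1]{CGW} gives
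\begin{equation}\label{Jackson}
\|f-\Psi_hf\|_\infty\le Ch^s\|f\|_{\Hs},\quad0<h\le1.
\end{equation}

For $0<r\le1$, an \textit{$r$-net} is a maximal $r$-separated set $\{z_j\}$. It has at most $Cr^{-d}$ points, the balls $B(z_j,r)$ cover $\cM$, and the balls $B(z_j,4r)$ have bounded overlap. A \textit{partition of unity at scale $r$} is a family of $C/r$-Lipschitz functions $\chi_j\ge0$, vanishing outside $B(z_j,2r)$, with $\sum_j\chi_j=1$. One is obtained by normalizing the functions
\begin{equation}\label{cutoff}
\zeta_j:=\big(2-\rho(\cdot,z_j)/r\big)_+\wedge1.
\end{equation}

\subsection{Energy and martingale dimension}

Let $\cF:={\rm Dom}(\sqrt L)$ and $\cE(u,v):=\langle\sqrt Lu,\sqrt Lv\rangle$. By the spectral theorem and (iv), $\cE(u):=\cE(u,u)$ is the increasing limit, as $t\downarrow0$, of
$$\cE_t(u):=\frac1{2t}\iint(u(x)-u(y))^2p_t(x,y)\,d\mu(x)\,d\mu(y).$$
By (v), $\cE$ is a Dirichlet form. We refer to \cite[Section 3.2]{FOT} for energy measures and their locality, product rule and chain rule. The next lemma is essentially known; compare \cite{KM}. We include its proof in order to rely on (i)--(v) only.

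\begin{lemma}\label{L:form}
The form $\cE$ is regular and strongly local, and its energy measures have densities $\Gamma(u,v)\in\bL^1(\mu)$, so that $\cE(u,v)=\int\Gamma(u,v)\,d\mu$. Every Lipschitz function $u$ belongs to $\cF$, and $\Gamma(u):=\Gamma(u,u)\le C\,{\rm Lip}(u)^2$.
\end{lemma}

\begin{proof}
By (i) and (ii), $\int\rho(x,y)^2p_t(x,y)\,d\mu(y)\le Ct$. Hence Lipschitz functions belong to $\cF$. They are dense in $\cC(\cM)$, and the continuous functions $P_tu$ are dense in $\cF$, so $\cE$ is regular. If $u$ is constant near the support of $v$, then (ii) and (iv) give $t^{-1}\langle u-P_tu,v\rangle\to0$. So $\cE$ is strongly local. For Lipschitz $u$ and $g\ge0$, the integral of $g$ against the energy measure of $u$ equals
\begin{align*}
\cE(u,gu)-\tfrac12\cE(u^2,g)&=\lim_{t\downarrow0}\frac1{2t}\iint g(x)(u(x)-u(y))^2p_t(x,y)\,d\mu(x)\,d\mu(y)\\
&\le C\,{\rm Lip}(u)^2\int g\,d\mu.
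\end{align*}
This proves the assertion on Lipschitz functions. Absolute continuity of energy measures is preserved under limits in $\cF$, so it remains to show that Lipschitz functions are dense in $\cF$.

Half of the mass of $p_t(x,\cdot)$ lies in $B(x,C\sqrt t)$. Hence $p_{2t}(x,x)=\|p_t(x,\cdot)\|_2^2\ge ct^{-d/2}$, and (iii) yields $p_t(x,y)\ge ct^{-d/2}$ for $\rho(x,y)\le c\sqrt t$ and $t\le1$. Let $u\in\cF$ and let $r$ be small. Put $u^r:=\sum_j\bar u_j\chi_j$, where $\bar u_j$ is the mean of $u$ on $B(z_j,r)$. On $B(z_i,r)$ we have $u^r-\bar u_i=\sum(\bar u_j-\bar u_i)\chi_j$, the sum being over $\rho(z_i,z_j)<3r$. By locality,
\begin{align*}
\cE(u^r)&\le Cr^{d-2}\sum_{\rho(z_i,z_j)<3r}|\bar u_i-\bar u_j|^2\\
&\le Cr^{-d-2}\iint_{\rho(x,y)<5r}(u(x)-u(y))^2\,d\mu(x)\,d\mu(y)\le C\cE_{Cr^2}(u)\le C\cE(u).
\end{align*}
The same double integral gives $\|u-u^r\|_2^2\le Cr^2\cE(u)$. Thus $u^r\to u$ weakly in $\cF$, and a weakly dense subspace is dense.
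\end{proof}

For $\mathbf u=(u_1,\dots,u_q)\in\cF^q$, let $\Gamma[\mathbf u]$ denote the positive semidefinite matrix $(\Gamma(u_i,u_j))_{i,j}$.

\begin{definition}\label{D:m}
The martingale dimension $m$ is the largest integer $q$ such that $\Gamma[\mathbf u]$ is invertible on a set of positive measure for some $\mathbf u\in\cF^q$.
\end{definition}

This is the index of \cite{Hino10}, who proved that it agrees with the probabilistic notion. Since $L\ne0$, we have $m\ge1$. The bound $m\le d$ is known; see \cite{Mur,CM}. It also follows from Theorems \ref{T:lower} and \ref{T:upper}(a) below, because the proof of the former applies to any $q$ as in the definition.

We shall use the following stability property twice.

\begin{lemma}\label{L:stable}
Let $\mathbf u,\mathbf w\in\cF^q$ and $a>0$. If $\Gamma[\mathbf u]\ge aI$ on $E$ and $\sum_i\cE(u_i-w_i)\le a|E|/8$, then $\Gamma[\mathbf w]\ge(a/4)I$ on a set of measure at least $|E|/2$.
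\end{lemma}

\begin{proof}
The set where $\sum_i\Gamma(u_i-w_i)>a/4$ has measure at most $|E|/2$. Almost everywhere on the rest of $E$, we have $\Gamma(\xi\cdot\mathbf w)^{1/2}\ge\sqrt a-\sqrt a/2$ for all unit vectors $\xi$.
\end{proof}

\subsection{Estimators and rates}

Fix $R>1$. Let $\bF$ be the set of probability densities $f\in\Hs$ with $\|f\|_\infty\le R$ and $\|f\|_{\Hs}\le R$, and let $X_1,\dots,X_n$ be iid with density $f$.

\begin{definition}
For $\gamma\ge0$, the class $\bK_\gamma$ consists of the measurable $K:\cM\times\cM\to\bR$ such that
$$\int_\cM K(x,y)\,d\mu(x)=1\quad\text{and}\quad\int_\cM K_-(x,y)\,d\mu(x)\le\gamma\quad\text{for every }y\in\cM.$$
\end{definition}

Equivalently, for every sample the estimate (\ref{kde}) has integral one and negative mass at most $\gamma$. In particular, $\bK_0$ gives exactly the estimators (\ref{kde}) that always produce a density. No symmetry, smoothness or decay is required of $K$, and $K$ may depend on $n$, $s$ and $R$. We consider the risks
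$$\cR_n(K):=\sup_{f\in\bF}\bE\|\hat f_K-f\|_2^2,\qquad
\cR_n^*(K):=\sup_{f\in\bF}\sup_{x\in\cM}\bE\big[(\hat f_K(x)-f(x))^2\big].$$
Since $\cR_n\le\cR_n^*$, we prove lower bounds for the first and upper bounds for the second.

For $q>0$ and $0\le\gamma\le1$, set
\begin{equation}\label{rate}
\Upsilon_q(n,\gamma):=\min\Big\{n^{-\frac{4s}{4s+2d+q(s-2)}},\ \gamma^{-\frac{q(s-2)}{2s+d}}\,n^{-\frac{2s}{2s+d}}\Big\},
\end{equation}
where the second term is infinite for $\gamma=0$. This rate arises from the function
$$V_q(\eps):=\eps^{-d/s}\max(\gamma,\eps)^{-q(1/2-1/s)}.$$
Indeed, $n\eps^2=V_q(\eps)$ holds exactly when $\eps^2=\Upsilon_q(n,\gamma)$. Likewise, $n\eps^2\ge cV_q(\eps)$ implies $\eps^2\ge c'\Upsilon_q(n,\gamma)$.

\section{The lower bound}\label{S:lower}

Our first main result is the following.

\begin{theorem}\label{T:lower}
Assume {\rm(i)--(v)}, let $m$ be the martingale dimension, and let $s>2$ and $R>1$. There exist $c,\gamma_0>0$ such that for all $n\in\bN$, $0\le\gamma\le\gamma_0$ and $K\in\bK_\gamma$,
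$$\cR_n(K)\ge c\,\Upsilon_m(n,\gamma).$$
In particular, $\cR_n(K)\ge cn^{-4s/(4s+2d+m(s-2))}$ for every $K\in\bK_0$.
\end{theorem}

For kernels of the form used in \cite{CGW}, non-negativity costs more when $m<d$.

\begin{theorem}\label{T:symbol}
Under the same assumptions, let $k$ be an admissible symbol with $k(0)=1$. There exists $c>0$, depending also on $k$, with the following property. If $0<b\le1$ and the kernel $K$ of $k(b\sqrt L)$ is non-negative, then $\cR_n(K)\ge cn^{-4/(4+d)}$ for all $n\in\bN$.
\end{theorem}

\begin{remark}
$(\alpha)$ If $K_n\in\bK_{\gamma_n}$ and $\cR_n(K_n)=O(n^{-2s/(2s+d)})$, then $\liminf\gamma_n>0$. Hence, under {\rm(i)--(v)} and for $s>2$, no choice of linear estimator of unit mass keeps the rate of \cite{CGW} while making the negative mass of its kernel vanish.

$(\beta)$ The exponent has a geometric meaning. A non-negative kernel with bias $\eps$ must stay within distance about $\eps^{1/s}$ of the diagonal. In $m$ directions it must also stay within about $\eps^{1/2}$. On a fixed proportion of the space, this leaves a volume of order at most $\eps^{(d-m)/s+m/2}$.
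\end{remark}

We construct test functions in \S\ref{S:test}, prove the volume bound in \S\ref{S:slab}, and then turn to the bias and the variance.

\subsection{Construction of test functions}\label{S:test}

The heat kernel is only assumed to be $\alpha$-H\"older. When $s-\ell>\alpha$, we therefore cannot assert that $P_tu\in\Hs$. The next lemma repairs this by a small perturbation.

\begin{lemma}\label{L:approx}
For every $\eta>0$ there is $C_\eta$ with the following property. If $0<h\le1$ and $\|u\|_\infty\le1$, then there exists $f=P_{h^2}u+e\in\Hs$ such that
$$\|f\|_{\Hs}\le C_\eta h^{-s},\qquad\|e\|_\infty\le\eta,\qquad\|Le\|_2\le\eta h^{-2}.$$
\end{lemma}

\begin{proof}
Put $T:=(h\sqrt L)^\ell$ and $J:=(I+T)^{-1}$. For $0<\theta<1$, take a partition of unity at scale $\theta h$, and set $Ag:=\sum_ig(z_i)\chi_i$ for continuous $g$. By (iii), $\|(I-A)P_t\|\le C(\theta h/\sqrt t)^\alpha$ for all $t>0$.

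The operators $J-P_{h^2}$ and $TP_{h^2}$ are of the form $k(h\sqrt L)$, where $k(\lambda)$ is $(1+\lambda^\ell)^{-1}-e^{-\lambda^2}$ or $\lambda^\ell e^{-\lambda^2}$. As $\ell\ge2$, both symbols satisfy $|\lambda^\nu k^{(\nu)}(\lambda)|\le C_\nu\min(\lambda^2,\lambda^{-2})$ for every $\nu\ge0$. With $h_j:=2^{-j}h$ we have
$$k(h\sqrt L)=\sum_{j\in\bZ}P_{h_j^2}\,k_j(h_j\sqrt L),\qquad
k_j(\lambda):=e^{\lambda^2}\big(\psi(\lambda)-\psi(2\lambda)\big)k(2^j\lambda).$$
The $k_j$ are supported in $[1/2,2]$, and (\ref{tail}) gives $\|k_j(h_j\sqrt L)\|\le C4^{-|j|}$. Thus $J$ and $TP_{h^2}$ map $\bL^\infty$ into $\cC(\cM)$ with norm at most $C$, and
$$\|(I-A)J\|+\|(I-A)TP_{h^2}\|\le C\theta^\alpha\sum_{j\in\bZ}2^{j\alpha}4^{-|j|}\le C\theta^\alpha.$$

Let $w:=P_{h^2}u$. For small $\theta$, a Neumann series solves
$$v=(I-A)Jv-(I-A)Tw$$
with $\|v\|_\infty\le C\theta^\alpha$. Set $e:=Jv$. Then $\|e\|_\infty\le C\theta^\alpha$. Also $h^2\|Le\|_2\le\|v\|_2\le C\theta^\alpha$, because $\lambda^2\le1+\lambda^\ell$. We fix $\theta$ so that both bounds are at most $\eta$.

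Since $v=e+Te$, the equation for $v$ says that $T(w+e)=A(Tw-e)$. The right-hand side is bounded by $C$ and is $C/(\theta h)$-Lipschitz. Its H\"older seminorm of order $s-\ell$ is therefore at most $C(\theta h)^{\ell-s}$. This gives $\|w+e\|_{\Hs}\le C_\eta h^{-s}$.
\end{proof}

We next produce a substitute for local coordinates at each scale.

\begin{lemma}\label{L:coord}
There exists $0<a\le1$ with the following property. For every $0<h\le1$ there are $\Phi=(\phi_1,\dots,\phi_m)\in(\Hs)^m$ and a set $E$ with $|E|\ge a$, such that $\Gamma[\Phi]\ge aI$ on $E$ and
\begin{equation}\label{coord}
\|\phi_i\|_\infty\le2h,\quad\|\phi_i\|_{(s)}\le Ch^{1-s},\quad\|L\phi_i\|_2\le Ch^{-1},\quad\cE(\phi_i)\le C.
\end{equation}
\end{lemma}

\begin{proof}
By Definition \ref{D:m}, there are $\mathbf v\in\cF^m$ and $a_0>0$ with $\Gamma[\mathbf v]\ge a_0I$ on a set $E_0$ of positive measure. By Lemma \ref{L:stable} we may replace $v_i$ by $P_tv_i$ with a small fixed $t$, after changing $a_0$ and $E_0$. So we assume that the $v_i$ are continuous and belong to ${\rm Dom}(L)$. Then $H_0:=\sum_i(|Lv_i|+\Gamma(v_i))$ is integrable and does not depend on $h$.

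Put $u_i:=h\sin(v_i/h+\vartheta_i)$, with $\vartheta_i\in\{0,\pi/2\}$. For one of the $2^m$ choices of phases, the set
$$E_1:=\{x\in E_0:\ \cos^2(v_i(x)/h+\vartheta_i)\ge1/2\text{ for all }i\}$$
has measure at least $2^{-m}|E_0|$. By the chain rule, $\Gamma[\mathbf u]\ge(a_0/2)I$ on $E_1$ and $\cE(u_i)\le\cE(v_i)$. For bounded $g\in\cF$, the product and chain rules give
$$\cE(u_i,g)=\int g\Big(\cos(v_i/h+\vartheta_i)\,Lv_i+h^{-1}\sin(v_i/h+\vartheta_i)\,\Gamma(v_i)\Big)d\mu\le\frac1h\int|g|H_0\,d\mu.$$
Take $g:=u_i-P_{\theta^2h^2}u_i$, where $0<\theta<1$. Then $|g|\le2h$. By the spectral theorem, $\|g\|_2^2\le\theta^2h^2\cE(u_i)$ and $\cE(g)\le\cE(u_i,g)$. Hence, for every $N>0$,
$$\cE(g)\le CN\theta+2\int_{H_0>N}H_0\,d\mu.$$
Choosing first $N$ and then $\theta$, we make $\cE(g)$ as small as we wish, uniformly in $h$.

Now apply Lemma \ref{L:approx} to $u_i/h$ at scale $\theta h$, with $\eta\le1$, and multiply the result by $h$. We obtain $\phi_i=P_{\theta^2h^2}u_i+e_i$ with
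$$\cE(e_i)\le\|e_i\|_2\|Le_i\|_2\le\eta^2\theta^{-2}.$$
For a small fixed $\eta$, Lemma \ref{L:stable} applies to $\mathbf u$ and $\Phi$, and provides $E$ and a constant $a$ independent of $h$. The first three bounds in (\ref{coord}) follow from Lemma \ref{L:approx} and $\|LP_tu_i\|_2\le h/t$. The last follows from $\cE(\phi_i)\le\|\phi_i\|_2\|L\phi_i\|_2$.
\end{proof}

\subsection{Estimation of the volume of slabs}\label{S:slab}

We use the following case of \cite[Theorem 2.3]{Serre}. Let $m\ge2$, and let $\Sigma$ be a smooth, compactly supported field of symmetric positive semidefinite $m\times m$ matrices on $\bR^m$. If ${\rm Div}\,\Sigma$ denotes its row-wise divergence, then
\begin{equation}\label{Serre}
\int_{\bR^m}(\det\Sigma)^{\frac1{m-1}}\le C_m\Big(\int_{\bR^m}|{\rm Div}\,\Sigma|\Big)^{\frac m{m-1}}.
\end{equation}

\begin{proposition}\label{P:slab}
Let $0<r\le h\le1$, and let $\Phi$ be given by Lemma \ref{L:coord}. There is a set $G$ with $|G|\ge a/2$ such that, for all $x\in\cM$ and $\delta>0$,
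$$\big|\{y\in G:\ \rho(x,y)<r,\ |\Phi(x)-\Phi(y)|<\delta\}\big|\le Cr^{d-m}\delta^m.$$
\end{proposition}

\begin{proof}
Take an $r$-net and a Borel partition of $\cM$ into cells $M_j\subset B(z_j,r)$. By (\ref{coord}), the function $H:=\sum_i\big(h|L\phi_i|+\Gamma(\phi_i)^{1/2}\big)$ has integral at most $C$. Call $j$ \textit{good} if $\int_{B(z_j,3r)}H\,d\mu\le\Lambda r^d$. By bounded overlap, there are at most $C/(\Lambda r^d)$ other indices. We fix $\Lambda$ so large that their cells have total measure at most $a/4$.

Let $j$ be good and let $\zeta_j$ be the cutoff (\ref{cutoff}). Consider the compactly supported image measures on $\bR^m$
$$\Sigma:=\Phi_*\big(\zeta_j\Gamma[\Phi]\,\mu\big),\qquad\nu_j:=\Phi_*\big(\one_{E\cap M_j}\,\mu\big).$$
The first is matrix valued, and $\Sigma\ge a\nu_jI$. For $F\in\cC^1_c(\bR^m)$, the chain and product rules give
$$\sum_{l=1}^m\int\partial_lF\,d\Sigma_{il}=\int\zeta_j\,\Gamma(\phi_i,F\circ\Phi)\,d\mu
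=\int(F\circ\Phi)\big(\zeta_jL\phi_i-\Gamma(\phi_i,\zeta_j)\big)\,d\mu.$$
Since $r\le h$ and $\Gamma(\zeta_j)\le Cr^{-2}\one_{B(z_j,3r)}$, the last bracket is bounded in modulus by $Cr^{-1}H\one_{B(z_j,3r)}$. So ${\rm Div}\,\Sigma$ is a measure of total variation at most $Cr^{d-1}$.

Let $m\ge2$ and $p:=m/(m-1)$. We convolve with a non-negative mollifier and apply (\ref{Serre}). As $\Sigma\ge a\nu_jI$, the mollifications of $\nu_j$ have $\bL^p$ norm at most $Cr^{d-1}$. Therefore $\nu_j$ has a Borel density $w_j$ with
$$\|w_j\|_{\bL^p(\bR^m)}\le Cr^{d-1}.$$
For $m=1$ the same holds with $p=\infty$, because a compactly supported function is bounded by its total variation. It follows that
$$\int_{w_j>Nr^{d-m}}w_j\le(Nr^{d-m})^{1-p}\,\|w_j\|_p^p\le CN^{1-p}r^d$$
for $m\ge2$, while for $m=1$ the left-hand side vanishes when $N$ is large. There are at most $Cr^{-d}$ cells. So we can fix $N$, independently of $r$ and $h$, such that these integrals add up to at most $a/4$. The set
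$$G:=\bigcup_{j\text{ good}}\{y\in E\cap M_j:\ w_j(\Phi(y))\le Nr^{d-m}\}$$
then has measure at least $a/2$. The image under $\Phi$ of $\mu$ restricted to $G\cap M_j$ has density at most $Nr^{d-m}$. As $B(x,r)$ meets a bounded number of cells, the claim follows.
\end{proof}

\subsection{Consequences of a small bias}

In the rest of this section, $K\in\bK_\gamma$ with $\gamma\le1$, and $0<\eps\le1$ is any number such that $\cR_n(K)\le\eps^2$. We set
$$V:=\iint K(x,y)^2\,d\mu(x)\,d\mu(y),\qquad d\pi:=K_+(x,y)\,d\mu(x)\,d\mu(y).$$
The risk at the density $f=1$ equals $\|K1-1\|_2^2+n^{-1}(V-\|K1\|_2^2)$. Hence $\|K1-1\|_2\le\eps$ and
\begin{equation}\label{Vupper}
V\le n\eps^2+4.
\end{equation}

\begin{proposition}\label{P:bias}
For every $g\in\Hs$ and $0<r\le1$,
\begin{align}
\int(g(x)-g(y))^2\,d\pi&\le4\gamma\|g\|_\infty^2+C\eps\|g\|_\infty\|g\|_{(s)},\label{second}\\
\pi\{\rho(x,y)\ge r\}&\le C(\gamma+\eps r^{-s}).\label{local}
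\end{align}
\end{proposition}

\begin{proof}
For $g\ne0$ and a small $c=c(R)$, the function $1+c\,(g-\int g\,d\mu)/\|g\|_{(s)}$ belongs to $\bF$. The bias at this density and at $1$ has $\bL^2$ norm at most $\eps$. By linearity, $\|Kg-g\|_2\le C\eps\|g\|_{(s)}$. Since $\int K(x,y)\,d\mu(x)=1$,
$$\iint(g(x)-g(y))^2K(x,y)\,d\mu(x)\,d\mu(y)=\int g^2(K1-1)\,d\mu-2\int g\,(Kg-g)\,d\mu.$$
Note that the operator $K$ is not applied to $g^2$. The right-hand side is at most $C\eps\|g\|_\infty\|g\|_{(s)}$. Replacing $K$ by $K_+$ on the left adds at most $4\gamma\|g\|_\infty^2$. This proves (\ref{second}).

Next, take a partition of unity at scale $r/4$ and independent uniform signs $\xi_j$, and let $u:=\sum_j\xi_j\chi_j$. Then $|u|\le1$ and ${\rm Lip}(u)\le C/r$. By (ii) and (iv), $\|u-P_{\theta^2r^2}u\|_\infty\le1/4$ for a small constant $\theta$. Lemma \ref{L:approx} gives, for each choice of signs, a function $g$ with $\|g-u\|_\infty\le1/2$ and $\|g\|_{(s)}\le Cr^{-s}$.

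If $\rho(x,y)\ge r$, the sets $\{j:\chi_j(x)\ne0\}$ and $\{j:\chi_j(y)\ne0\}$ are disjoint and of bounded size. With probability at least $c$ we thus have $u(x)=1$ and $u(y)=-1$, and then $|g(x)-g(y)|\ge1$. Averaging (\ref{second}) over the signs yields (\ref{local}).
\end{proof}

\subsection{Estimation of the variance}

\begin{proposition}\label{P:var}
Let $\sigma:=\max(\gamma,\eps)$ and $h:=(\eps/\sigma)^{1/s}$. If $0<r\le h$ and $\pi\{\rho(x,y)\ge r\}\le a/8$, then
$$V\ge c\,r^{m-d}(\sigma h^2)^{-m/2}.$$
\end{proposition}

\begin{proof}
Take $\Phi$ and $G$ from Lemma \ref{L:coord} and Proposition \ref{P:slab}. By (\ref{coord}) and (\ref{second}),
$$\int|\Phi(x)-\Phi(y)|^2\,d\pi\le C(\gamma h^2+\eps h^{2-s})\le C\sigma h^2.$$
Let $\delta^2$ be a sufficiently large constant multiple of $\sigma h^2$. Then Markov's inequality gives $\pi\{|\Phi(x)-\Phi(y)|\ge\delta\}\le a/8$. The unit mass of $K$ gives $\pi(\cM\times G)\ge|G|\ge a/2$. Therefore the set
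$$Z:=\{(x,y):\ y\in G,\ \rho(x,y)<r,\ |\Phi(x)-\Phi(y)|<\delta\}$$
satisfies $\pi(Z)\ge a/4$. By the Cauchy--Schwarz inequality and Proposition \ref{P:slab},
$$(a/4)^2\le V\cdot(\mu\otimes\mu)(Z)\le CVr^{d-m}\delta^m,$$
which is the claim.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{T:lower}]
Let $C$ be the constant in (\ref{local}). Fix $\Lambda\ge1$ with $C\Lambda^{-s}\le a/16$, and let $\gamma_0\le\Lambda^{-s}$. Since $\Upsilon_m\le1$, there is nothing to prove when $\cR_n(K)>\gamma_0^2$. So it suffices to bound from below every $\eps\in(0,\gamma_0]$ with $\cR_n(K)\le\eps^2$.

Put $r:=\Lambda\eps^{1/s}$. Then $r/h=\Lambda\sigma^{1/s}\le1$, and (\ref{local}) gives $\pi\{\rho\ge r\}\le a/8$. By Proposition \ref{P:var},
\begin{equation}\label{Vlower}
V\ge c\,\eps^{(m-d)/s}\sigma^{-m/2}(\eps/\sigma)^{-m/s}=cV_m(\eps)\ge c\,\eps^{-d/s}.
\end{equation}
After decreasing $\gamma_0$, this forces $V\ge8$, and (\ref{Vupper}) becomes
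\begin{equation}\label{Vhalf}
n\eps^2\ge V/2.
\end{equation}
Thus $n\eps^2\ge cV_m(\eps)$, and so $\eps^2\ge c\Upsilon_m(n,\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:symbol}]
Here $\gamma=0$, so $\sigma=\eps$ and $h=1$. Constants may depend on $k$. As before, we may assume that $\eps$ is below a small constant. By Theorem \ref{T:FC}, $V\le\|K\|_\infty\le Cb^{-d}$. By (\ref{tail}), there is a constant $\Lambda$ such that $\pi\{\rho\ge\Lambda b\}\le a/8$. The Cauchy--Schwarz inequality on the set $\{\rho<\Lambda b\}$ then gives $V\ge cb^{-d}$.

From (\ref{Vlower}) we get $b\le C\eps^{1/s}$, so $\Lambda b\le1$ for small $\eps$. Proposition \ref{P:var} with $r=\Lambda b$ gives $Cb^{-d}\ge V\ge cb^{m-d}\eps^{-m/2}$. As $m\ge1$, this means $b^2\le C\eps$. Finally, (\ref{Vhalf}) yields $n\eps^2\ge cb^{-d}\ge c\eps^{-d/2}$, that is, $\eps^2\ge cn^{-4/(4+d)}$.
\end{proof}

\section{Upper bounds and Laakso spaces}\label{S:upper}

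Our second main result shows that Theorem \ref{T:lower} cannot be improved in terms of $d$ and $m$.

\begin{theorem}\label{T:upper}
{\rm(a)} Assume {\rm(i)--(v)}, and let $s>2$ and $R>1$. For all $n\in\bN$ and $0\le\gamma\le1$, there is a symmetric $K\in\bK_\gamma$ with $\cR_n^*(K)\le C\Upsilon_d(n,\gamma)$.

{\rm(b)} For every real $d\ge1$ and every integer $1\le m\le d$, there is a space satisfying {\rm(i)--(v)}, with Ahlfors dimension $d$ and martingale dimension $m$, on which the following holds. For all $s>2$, $R>1$, $n\in\bN$ and $0\le\gamma\le1$, there is a symmetric $K\in\bK_\gamma$ with
$$\cR_n^*(K)\le C\,\Upsilon_m(n,\gamma).$$
\end{theorem}

\subsection{Construction of the estimators}\label{S:est}

\begin{proposition}\label{P:upper}
Assume {\rm(i)--(v)} and let $0<q\le d$. Suppose that for all $t,r\in(0,1]$ there is a symmetric $Q_{t,r}\in\bK_0$ such that
\begin{equation}\label{Q}
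Q_{t,r}(x,y)\le Ct^{-q/2}r^{q-d},\qquad\sup_{x\in\cM}|(Q_{t,r}-P_t)f(x)|\le Cr^s\quad(f\in\bF).
\end{equation}
Then for all $n\in\bN$ and $0\le\gamma\le1$ there is a symmetric $K\in\bK_\gamma$ with $\cR^*_n(K)\le C\Upsilon_q(n,\gamma)$.
\end{proposition}

\begin{proof}
For $0<h\le1$, put $U_{t,h}:=(I-P_t)\Psi_h$. When $t\le h^2$, we apply Theorem \ref{T:FC} to the symbol $(1-e^{-t\lambda^2/h^2})\psi(\lambda)$, whose derivatives are $O(t/h^2)$. We find that the kernel of $U_{t,h}$ is symmetric, has zero integrals, is bounded by $Ch^{-d}$, and satisfies
\begin{equation}\label{U}
\sup_x\int|U_{t,h}(x,y)|\,d\mu(y)\le C_0\,t/h^2.
\end{equation}
With a suitable $C_0\ge1$, (\ref{U}) holds for $t>h^2$ too, since $\|P_t\|=1$ and $\|\Psi_h\|\le C$.

Let $f\in\bF$, $h_i:=2^{-i}h$ and $f_i:=(\Psi_{h_{i+1}}-\Psi_{h_i})f$. By (\ref{Jackson}), $\|f_i\|_\infty\le Ch_i^s$ and $f-\Psi_hf=\sum_{i\ge0}f_i$. Moreover $f_i=\Psi_{h_{i+2}}f_i$. Since $s>2$, (\ref{U}) gives
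\begin{equation}\label{high}
\|(I-P_t)(f-\Psi_hf)\|_\infty\le C\sum_{i\ge0}t\,h_i^{s-2}\le Cth^{s-2}.
\end{equation}

We now choose
$$\eps^2:=\Upsilon_q(n,\gamma),\quad\sigma:=\max(\gamma,\eps),\quad h:=(\eps/\sigma)^{1/s},\quad r:=\eps^{1/s},\quad t:=\sigma h^2/C_0.$$
If $\gamma\ge\eps$, take $K:=Q_{t,r}+U_{t,h}$. It belongs to $\bK_\gamma$ by (\ref{U}). Its bias is
$$Kf-f=(Q_{t,r}-P_t)f-(I-P_t)(f-\Psi_hf),$$
which is bounded by $C\eps$, because of (\ref{Q}) and (\ref{high}). If $\gamma<\eps$, take $K:=Q_{t,r}\in\bK_0$. The bias has the extra term $-U_{t,h}f$, which is bounded by $R\sigma=R\eps$.

In both cases $\int|K(x,y)|\,d\mu(y)\le2$ and
$$|K(x,y)|\le Ct^{-q/2}r^{q-d}+Ch^{-d}\le CV_q(\eps)=Cn\eps^2.$$
The variance at $x$ is thus at most $Rn^{-1}\int K(x,y)^2\,d\mu(y)\le C\eps^2$.
\end{proof}

Taking $q=d$ and $Q_{t,r}=p_t$ proves Theorem \ref{T:upper}(a).

\subsection{Laakso spaces}

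We use a version of the construction in \cite{Laakso,BE}, and verify (i)--(v) directly. Fix $\beta\ge0$, and let $N_j$ be the largest power of two not exceeding $2^{j\beta}$. For $j\ge1$, let $\Omega_j$ be a set with $N_j/N_{j-1}$ elements; these numbers are bounded. Equip $\Omega:=\prod_{j\ge1}\Omega_j$ with the uniform product measure and $\bT:=\bR/\bZ$ with Lebesgue measure.

Let $W_j$ be the set of odd multiples of $2^{-j}$, viewed in $\bR$ or in $\bT$. These sets are disjoint, and every closed interval of length $2^{1-j}$ meets $W_j$. For $\xi=(x,\omega)$ and $\xi'=(x',\omega')$ in $\bT\times\Omega$, let $\rho(\xi,\xi')$ be the infimum of the lengths of the paths in $\bT$ from $x$ to $x'$ that meet $W_j$ whenever $\omega_j\ne\omega'_j$. This is a pseudometric, and
\begin{equation}\label{agree}
\rho(\xi,\xi')\le|x-x'|+2^{1-j}\quad\text{if }\omega_i=\omega_i'\text{ for all }i\le j.
\end{equation}
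Hence $\rho$ is continuous, and identifying points at distance zero gives a compact metric space $\cM_\beta$. We give it the image $\mu$ of the product measure. Identifications occur only over the countable set $\bigcup_jW_j$, so they do not affect the spaces $\bL^p$.

For a finite set $S\subset\bN$, let $\Pi_S$ average over all coordinates $\omega_j$ with $j\notin S$. Its kernel on $\Omega$ is
$$\Delta_S(\omega,\omega')=\prod_{j\in S}(\#\Omega_j)\,\one\{\omega_j=\omega_j'\},$$
and $\Pi_S\Pi_{S'}=\Pi_{S\cap S'}$. Let $(B_t)$ be Brownian motion on $\bR$ with generator $d^2/dx^2$ and transition density $g_t$. Denote by $I_t$ its range up to time $t$ and by $D_t$ the length of $I_t$. Put $S_t:=\{j:I_t\cap W_j=\emptyset\}$, and observe that
\begin{equation}\label{levels}
j\in S_t\quad\Longrightarrow\quad D_t<2^{1-j}.
\end{equation}
We define
$$P_tf(x,\omega):=\bE_x\big[(\Pi_{S_t}f)(B_t,\omega)\big].$$
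In words, the coordinate $\omega_j$ is resampled when the Brownian motion visits $W_j$. Writing $\bE_{x\to y}$ for expectation under the bridge of duration $t$, the kernel of $P_t$ is
\begin{equation}\label{Lkernel}
p_t(\xi,\xi')=\sum_{y\in x'+\bZ}g_t(y-x)\,\bE_{x\to y}\big[\Delta_{S_t}(\omega,\omega')\big].
\end{equation}
It is well defined on $\cM_\beta\times\cM_\beta$, because $I_t$ contains both endpoints of the bridge.

\begin{lemma}\label{L:Laakso}
The space $\cM_\beta$ and the kernel {\rm(\ref{Lkernel})} satisfy {\rm(i)--(v)} with dimension $1+\beta$ and $\alpha=1/4$. Moreover $P_t=e^{-tL}$ for a non-negative self-adjoint operator $L$.
\end{lemma}

\begin{proof}
\textit{Volume.} Let $r=2^{-j}$ with $j\ge1$. By (\ref{agree}), $|B(\xi,r)|\ge r/N_{j+2}$. The interval $(x-r,x+r)$ contains at most two points of $W_1\cup\dots\cup W_j$. So all but at most two of the first $j$ coordinates are constant on $B(\xi,r)$, and $|B(\xi,r)|\le Cr/N_j$. This proves (i).

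\textit{Semigroup.} Properties (iv) and (v) are clear, and symmetry follows by reversing the bridge. The Chapman--Kolmogorov identity holds pointwise, by the Markov property of bridges and $\Pi_S\Pi_{S'}=\Pi_{S\cap S'}$.

\textit{Gaussian localization.} By (\ref{levels}), $\Delta_{S_t}\le C(1+D_t^{-\beta})$. If $\Delta_{S_t}(\omega,\omega')\ne0$, then $I_t$ meets $W_j$ whenever $\omega_j\ne\omega_j'$. In that case $\rho(\xi,\xi')\le2D_t$, since some path from $x$ to $y$ of length at most $2D_t$ covers $I_t$.

Under the bridge law, $D_t\le|x-y|+2\sqrt t\,Y$, where $Y$ is the maximal modulus of a bridge from $0$ to $0$ of duration one. The variable $Y$ has Gaussian tails. Also, for each $N\in\bN$, the Gaussian vector $(t^{-1/2}B_{it/(N+1)})_{i=1}^N$ has a density bounded independently of $x,y,t$. Hence $\bP_{x\to y}(D_t\le u\sqrt t)\le C_Nu^N$, and every moment of $\sqrt t/D_t$ is bounded uniformly. For $\kappa>0$ and $\rho=\rho(\xi,\xi')$ we have
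$$\one\{\rho\le2D_t\}\le\exp\{-\kappa\rho^2/t+8\kappa|x-y|^2/t+32\kappa Y^2\}.$$
For a small fixed $\kappa$, the Cauchy--Schwarz inequality gives
$$\bE_{x\to y}\big[\Delta_{S_t}(\omega,\omega')\big]\le C(t\wedge1)^{-\beta/2}e^{-\kappa\rho^2/t}e^{|x-y|^2/(8t)}.$$
Since $g_t(u)=(4\pi t)^{-1/2}e^{-u^2/(4t)}$, summing in (\ref{Lkernel}) proves (ii). It follows that $P_tf\to f$ uniformly as $t\to0$ for continuous $f$. Thus $(P_t)$ is a strongly continuous semigroup of self-adjoint contractions on $\bL^2$, which defines $L$.

\textit{H\"older continuity.} Let $\rho(\xi,\xi')<\delta\le\sqrt t$. Lift $x,x'$ to an interval of $\bR$ of length less than $\delta$ that meets $W_j$ whenever $\omega_j\ne\omega_j'$. Put $z:=(x+x')/2$ and $u:=(\delta\sqrt t)^{1/2}\ge\delta$. Start $B$ at $x$. Let $B'$ be its reflection in $z$ until it hits $z$, and let $B'=B$ afterwards. Then $B'$ is a Brownian motion started at $x'$.

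Outside an event of probability at most $\delta/u+Cu/\sqrt t$, the path $B$ hits $z$ before $z\pm u$, and visits both $z-u$ and $z+u$ by time $t$. The two paths then have the same endpoint and the same range, and $\omega,\omega'$ agree on $S_t$. Therefore
$$|P_tf(\xi)-P_tf(\xi')|\le C\big(\rho(\xi,\xi')/\sqrt t\big)^{1/2}\|f\|_\infty,$$
a bound that is trivial for $\rho(\xi,\xi')\ge\sqrt t$. Applying it at time $t/2$ to $f=p_{t/2}(\cdot,\xi'')$, we get
$$|p_t(\xi,\xi'')-p_t(\xi',\xi'')|\le C\big(\rho(\xi,\xi')/\sqrt t\big)^{1/2}(t\wedge1)^{-(1+\beta)/2}.$$
For $\rho(\xi,\xi')\le\sqrt t$, the geometric mean of this bound and the one supplied by (ii) is (iii), with $\alpha=1/4$ and a smaller $c_3$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{T:upper}]
Take $\beta:=d-m$ and $\cM:=\cM_\beta\times\bT^{m-1}$, with the maximum metric, the product measure and the product heat kernel. By Lemma \ref{L:Laakso}, this space satisfies (i)--(v) with dimension $d$. We verify (\ref{Q}) with $q=m$. The argument splits the spectrum according to the coordinates of $\Omega$, as in \cite{RS}.

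Let $\Pi_j:=\Pi_{\{1,\dots,j\}}$. This is an orthogonal projection that commutes with $P_t$. The kernel of $P_t\Pi_j$ is obtained by replacing $S_t$ with $S_t\cap\{1,\dots,j\}$ in (\ref{Lkernel}), and multiplying by the heat kernel of $\bT^{m-1}$. It is symmetric, belongs to $\bK_0$, and is bounded by $CN_jt^{-m/2}$ for $t\le1$.

By (\ref{levels}), this replacement has no effect when $D_t\ge2^{-j}$. Considering the increments of $B$ over consecutive time intervals of length $4^{-j}$, we obtain
$$\|P_t(I-\Pi_j)\|\le2\,\bP(D_t<2^{-j})\le Ce^{-c_*4^jt},\quad t>0,$$
for an absolute constant $c_*>0$. By symmetry and interpolation, the same bound holds on $\bL^2$. Letting $t\to\infty$ shows that the spectrum of $L$ on the range of $I-\Pi_j$ lies in $[c_*4^j,\infty)$.

Given $0<r\le1$, let $j\ge1$ be the least integer with $c_*4^j>4r^{-2}$. Then $N_j\le Cr^{m-d}$ and $(I-\Pi_j)\Psi_r=0$. The kernel $Q_{t,r}$ of $P_t\Pi_j$ therefore satisfies the first bound in (\ref{Q}). The second follows from (\ref{Jackson}), since at every point
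$$|(Q_{t,r}-P_t)f|=|(Q_{t,r}-P_t)(f-\Psi_rf)|\le2\|f-\Psi_rf\|_\infty\le Cr^s.$$
Proposition \ref{P:upper} now gives $\cR_n^*(K)\le C\Upsilon_m(n,\gamma)$.

It remains to identify the martingale dimension. On functions that do not depend on $\omega$, $P_t$ is the usual heat semigroup of $\bT^m$. For smooth functions of this kind, $2\Gamma(f,g)=fLg+gLf-L(fg)=2\nabla f\cdot\nabla g$. So the martingale dimension is at least $m$. If it were larger, Theorem \ref{T:lower} with $\gamma=0$ would contradict the upper bound just proved, because $\Upsilon_{m+1}(n,0)/\Upsilon_m(n,0)\to\infty$.
\end{proof}

We end with some comments on the scope of the results.

\begin{remark}
$(\alpha)$ When $m=d$, Theorems \ref{T:lower} and \ref{T:upper}{\rm(a)} give the exact order $\Upsilon_d(n,\gamma)$ of both optimal risks over $\bK_\gamma$, for $\gamma\le\gamma_0$. This covers the sphere. It also covers symmetric uniformly elliptic operators in divergence form, with merely measurable coefficients, on a closed connected Riemannian manifold.

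$(\beta)$ Take $d=2$ and $s=4$. On the sphere, the best rate over $\bK_0$ is $n^{-2/3}$. On the Laakso space $\cM_1$, which also has dimension two, it is $n^{-8/11}$. By Theorem \ref{T:symbol}, this gain is out of reach for non-negative dilations of a fixed admissible symbol. Signed kernels achieve $n^{-4/5}$ on both spaces.

$(\gamma)$ When $m<d$, we have shown that the optimal risk over $\bK_\gamma$, for $\gamma\le\gamma_0$, lies between constant multiples of $\Upsilon_m$ and $\Upsilon_d$, and that the lower end occurs. We do not claim that it occurs on every such space. Nor do we treat heat kernels that change sign, spaces that are only doubling, or kernels without unit mass.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Barlow and Evans(2004)]{BE}
Barlow, M. T., and Evans, S. N. (2004), `Markov processes on vermiculated spaces', in \textit{Random Walks and Geometry}, de Gruyter, Berlin, 337--348.

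\bibitem[Bertin et al.(2023)]{BGKO}
Bertin, K., Genest, C., Klutchnikoff, N., and Ouimet, F. (2023), `Minimax properties of Dirichlet kernel density estimators', \textit{Journal of Multivariate Analysis}, 195, 105158.

\bibitem[Bertin and Klutchnikoff(2011)]{BK}
Bertin, K., and Klutchnikoff, N. (2011), `Minimax properties of beta kernel estimators', \textit{Journal of Statistical Planning and Inference}, 141, 2287--2297.

\bibitem[Chen and Murugan(2026)]{CM}
Chen, A., and Murugan, M. (2026), `Bounding martingale dimension by spectral dimension', arXiv:2610.39312.

\bibitem[Cleanthous et al.(2020)]{CGKPP}
Cleanthous, G., Georgiadis, A. G., Kerkyacharian, G., Petrushev, P., and Picard, D. (2020), `Kernel and wavelet density estimators on manifolds and more general metric spaces', \textit{Bernoulli}, 26, 1832--1862.

\bibitem[Cleanthous et al.(2022)]{CGP}
Cleanthous, G., Georgiadis, A. G., and Porcu, E. (2022), `Oracle inequalities and upper bounds for kernel density estimators on manifolds and more general metric spaces', \textit{Journal of Nonparametric Statistics}, 34, 734--757.

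\bibitem[Cleanthous et al.(2023)]{CGW}
Cleanthous, G., Georgiadis, A. G., and White, P. A. (2023), `Pointwise density estimation on metric spaces and applications in seismology', arXiv:2304.00085.

\bibitem[Coulhon et al.(2012)]{CKP}
Coulhon, T., Kerkyacharian, G., and Petrushev, P. (2012), `Heat kernel generated frames in the setting of Dirichlet spaces', \textit{Journal of Fourier Analysis and Applications}, 18, 995--1066.

\bibitem[Eriksson-Bique and Murugan(2025)]{EM}
Eriksson-Bique, S., and Murugan, M. (2025), `On the energy image density conjecture of Bouleau and Hirsch', arXiv:2510.13659.

\bibitem[Fukushima et al.(2011)]{FOT}
Fukushima, M., Oshima, Y., and Takeda, M. (2011), \textit{Dirichlet Forms and Symmetric Markov Processes}, second edition, de Gruyter, Berlin.

\bibitem[Georgiadis and Percival(2025)]{GP}
Georgiadis, A. G., and Percival, A. P. (2025), `Rate-optimal and computationally efficient nonparametric estimation on the circle and the sphere', arXiv:2511.13664.

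\bibitem[Glad et al.(2003)]{GHU}
Glad, I. K., Hjort, N. L., and Ushakov, N. G. (2003), `Correction of density estimators that are not densities', \textit{Scandinavian Journal of Statistics}, 30, 415--427.

\bibitem[Hino(2010)]{Hino10}
Hino, M. (2010), `Energy measures and indices of Dirichlet forms, with applications to derivatives on some fractals', \textit{Proceedings of the London Mathematical Society}, 100, 269--302.

\bibitem[Hino(2013)]{Hino13}
Hino, M. (2013), `Upper estimate of martingale dimension for self-similar fractals', \textit{Probability Theory and Related Fields}, 156, 739--793.

\bibitem[Kajino and Murugan(2020)]{KM}
Kajino, N., and Murugan, M. (2020), `On singularity of energy measures for symmetric diffusions I: Full off-diagonal heat kernel estimates', \textit{The Annals of Probability}, 48, 2920--2951.

\bibitem[Kerkyacharian and Petrushev(2015)]{KP}
Kerkyacharian, G., and Petrushev, P. (2015), `Heat kernel based decomposition of spaces of distributions in the framework of Dirichlet spaces', \textit{Transactions of the American Mathematical Society}, 367, 121--189.

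\bibitem[Korovkin(1960)]{Kor}
Korovkin, P. P. (1960), \textit{Linear Operators and Approximation Theory}, Hindustan Publishing, Delhi.

\bibitem[Laakso(2000)]{Laakso}
Laakso, T. J. (2000), `Ahlfors $Q$-regular spaces with arbitrary $Q>1$ admitting weak Poincar\'e inequality', \textit{Geometric and Functional Analysis}, 10, 111--123.

\bibitem[Murugan(2025)]{Mur}
Murugan, M. (2025), `Martingale and analytic dimensions coincide under Gaussian heat kernel bounds', \textit{Bulletin des Sciences Math\'ematiques}, 204, 103710.

\bibitem[Romeo and Steinhurst(2009)]{RS}
Romeo, K., and Steinhurst, B. (2009), `Eigenmodes of the Laplacian on some Laakso spaces', \textit{Complex Variables and Elliptic Equations}, 54, 623--637.

\bibitem[Rosenblatt(1956)]{Ros}
Rosenblatt, M. (1956), `Remarks on some nonparametric estimates of a density function', \textit{Annals of Mathematical Statistics}, 27, 832--837.

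\bibitem[Serre(2018)]{Serre}
Serre, D. (2018), `Divergence-free positive symmetric tensors and fluid dynamics', \textit{Annales de l'Institut Henri Poincar\'e C}, 35, 1209--1234; arXiv:1705.00331.

\bibitem[Wu(2026)]{Wu}
Wu, H.-N. (2026), `Positivity loss in bandlimited spectral reproduction on spheres', arXiv:2609.02695.

\end{thebibliography}
\end{document}
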